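# Estimation of the False Discovery Proportion Under Arbitrary Known Covariance at the Rate for Independent Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

When test statistics are correlated, the false discovery proportion (FDP) varies widely between experiments, and its realized value has to be estimated. Principal factor approximation does this for normal statistics with a known covariance matrix, under conditions on the factor structure. We ask how much accuracy a known but otherwise arbitrary covariance costs, compared with independence. When the signals occur at random positions, the cost is only a power of $\log p$, where $p$ is the number of tests. We replace the principal factors by a decomposition that gives every statistic the same leverage, and fit it by robust ridge regression. With up to $\sqrt p$ signals of completely arbitrary values, the error is $O(R^{-1/2}\log^{3/2}p)$ simultaneously over all thresholds, where $R$ is the observed number of discoveries. With $s$ normal signals, the rate at the threshold $s/p$ is $s^{-1/2}+s/p$ up to logarithms, which is already optimal for independent tests. No constant depends on the covariance matrix. We also prove that these rates are unattainable if the covariance is unknown or if the signal positions are unrestricted.

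## 1 Introduction

In a large scale testing problem, the FDP is the fraction of rejected hypotheses that are in fact null. Its expectation is the false discovery rate (FDR) of Benjamini & Hochberg (1995). Let $R(t)$ and $V(t)$ be the numbers of discoveries and of false discoveries among $p$ tests at the $P$-value threshold $t$. For independent tests with sparse signals, $V(t)$ is close to $pt$, with fluctuations of Poisson size. This is the basis of the estimator of Storey (2002).

Correlation destroys this concentration (Owen 2005; Efron 2007; Schwartzman & Lin 2011). For two-sided normal tests it can even invalidate the Benjamini–Hochberg procedure (Dobriban 2026; Lei 2026). Wei (2026) gives tail bounds for the FDP of that procedure under every covariance, but such bounds do not reveal the FDP of the experiment at hand.

Han, Gu & Fan (2010) and Fan, Han & Gu (2012) proposed to estimate the realized FDP by principal factor approximation (PFA). They take $Z\sim N(\mu,\Sigma)$ with $\Sigma$ known, as it is for marginal regressions on a fixed design. They approximate $V(t)$ by its conditional mean given the leading principal components, and estimate those components by regression. The approximation is formulated for any $\Sigma$, but the theory for the estimator requires conditions on the eigenvalues, the loadings and the number of rejections.

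This leaves a basic question. *Once $\Sigma$ is known, is the FDP any harder to estimate than under independence?* We show that it is not, up to logarithmic factors, provided that the positions of the signals are random. If the expected number of signals is at most $s\le p/\log p$, our estimator satisfies
$$
\sup_{0<t\le1}\Big|\sqrt{\widehat V(t)}-\sqrt{V(t)}\Big|\le C\Big(\log^{3/2}p+s\sqrt{\frac{\log p}{p}}\Big) \tag{1}
$$
with probability at least $1-p^{-2}$, for every positive definite correlation matrix. The constant $C$ is absolute. There is no assumption on the number of factors or on the condition number, and no model for the non-null statistics.

Han, Gu & Fan name two differences between their estimator and that of Efron (2007): they know $\Sigma$, and they use a better approximation. We show that the first difference is essential. Without $\Sigma$, there is a range of sparsity levels in which every estimator loses a power of $p$ for normal signals. For arbitrary signals, no estimator is even consistent.

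Section 2 describes the model. Section 3 presents the estimator and the upper bounds, and Section 4 applies them to the choice of a threshold. Section 5 gives the lower bounds. The proofs are collected in the Appendix.

## 2 Motivation of the Study

Write $Z=X+\mu$, where $X\sim N(0,\Sigma)$ and $\Sigma$ is a correlation matrix. Hypothesis $i$ is a true null if $\mu_i=0$. With $P_i=2\Phi(-|Z_i|)$, define
$$
R(t)=\#\{i:P_i\le t\},\qquad V(t)=\#\{i:\mu_i=0,\ P_i\le t\},\qquad \mathrm{FDP}(t)=\frac{V(t)}{R(t)\vee1}.
$$
Put $z_{t/2}=\Phi^{-1}(t/2)$ and $L=\log p$. The letter $G$ denotes an independent standard normal variable. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Throughout, $p$ exceeds an absolute constant.

If there are $p_1$ false nulls, then $\mathrm{FDP}(t)\ge1-p_1/R(t)$. Theorem 3 of Han, Gu & Fan assumes that $R(t)/p$ is bounded below, which in a sparse problem forces the FDP to tend to one. At useful thresholds $R(t)$ is at most of order $p_1$. We therefore need errors that are small compared with $R(t)$, and weak dependence does not provide them.

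**Example 1: [Many Blocks]** Let the null statistics form independent, perfectly correlated blocks of size $p^{1-\beta}$, where $0<\beta<1$. Then $\|\Sigma\|_F/p=p^{-\beta/2}$, so the PFA rule eventually retains no factor and approximates $V(t)$ by $pt$. At $t=p^{-\beta}$, however, $V(t)/(pt)$ has a Poisson limit with mean one.

In this example a block of signals can resemble a block of large errors. Some assumption must separate the signals from the dependence, and we use the following ones.

* **(C1)** There are independent Bernoulli$(\varepsilon)$ variables $\theta_1,\dots,\theta_p$, independent of $X$, such that $\mu$ vanishes outside $S=\{i:\theta_i=1\}$.
* **(C2)** In addition, $(S,\mu)$ is independent of $X$.

We write $s=\varepsilon p$. Under (C1) alone, the non-null statistics are arbitrary, and may be chosen after seeing $X$ and $S$. Under (C2), $Z\sim N(\mu,\Sigma)$ given $\mu$.

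Both conditions hold in the *two-group model* (Efron 2008), where the $\mu_i$ are i.i.d., independent of $X$, and nonzero with probability at most $\varepsilon$. A uniformly random set of $p_1\le s/2$ signals is also covered, since it can be embedded in $S$ outside an event of probability $e^{-s/8}$.

## 3 Estimating False Discovery Proportion

We assume for now that $\Sigma$ is positive definite. The singular case is treated in Remark 1.

### 3.1 Approximation of FDP

PFA makes the residual covariances small. The variability of a count is governed instead by the residual correlations, which can remain large when the residual variances are small. The following scaling controls the correlations directly.

**Proposition 1.** *For every $\tau>1$ there is a unique positive diagonal matrix $D=\mathrm{diag}(a_1,\dots,a_p)$ such that*
$$
H=D\Sigma D\,(D\Sigma D+\tau I)^{-1}\quad\text{satisfies}\quad H_{11}=\dots=H_{pp}=1/\tau. \tag{2}
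$$
*It is given by $a_i^2=\tau e^{v_i}$, where $v$ minimizes the convex function*
$$
f(v)=\log\det\{I+\Sigma\,\mathrm{diag}(e^{v_1},\dots,e^{v_p})\}-\tau^{-1}\textstyle\sum_iv_i .
$$

The matrix $H$ is the hat matrix of a ridge regression, and (2) says that all leverages are equal. Since $0\prec H\prec I$,
$$
|H_{ij}|\le1/\tau,\qquad (H^2)_{ii}\le1/\tau. \tag{3}
$$

To see the connection with PFA, put $A=\tau D^{-1}HD^{-1}$. Then $A\prec\Sigma$, so $\Sigma=BB^T+A$ is a factor decomposition with residual variances $a_i^{-2}$. The residual correlation matrix is $\tau H$, and its eigenvalues are below $\tau$ whatever $\Sigma$ may be. The number of factors is not restricted, but their effective number is $\mathrm{tr}\,H=p/\tau$.

Let $y=HDX$ and $\sigma_i^2=1+\tau(H^2)_{ii}\in[1,2]$. For $b\in\mathbb R$ and $v\in\mathbb R^p$, define
$$
q_{it}(b)=\Phi\Big(\frac{a_iz_{t/2}+b}{\sigma_i}\Big)+\Phi\Big(\frac{a_iz_{t/2}-b}{\sigma_i}\Big),\qquad Q_t(v)=\sum_{i=1}^pq_{it}(v_i). \tag{4}
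$$
Let $N(t)=\#\{i:|X_i|\ge|z_{t/2}|\}$ be the number of discoveries that the noise alone would produce.

**Proposition 2.** *We have $EQ_t(y)=pt$, and with probability at least $1-6p^{-3}$,*
$$
\sup_{0<t\le1}\big|\sqrt{N(t)}-\sqrt{Q_t(y)}\big|\le C\sqrt{\tau L}.
$$

**Example 2: [Equal Correlation]** Let $X_i=\sqrt\rho\,W+\sqrt{1-\rho}\,K_i$, with independent standard normal $W,K_1,\dots,K_p$ and fixed $\rho\in(0,1)$. If $\tau\to\infty$ and $\tau/p\to0$, then $a_i\to(1-\rho)^{-1/2}$, $\sigma_i\to1$, and $y_i/a_i\to\sqrt\rho\,W$ in probability. Thus (4) reduces to the PFA formula for this model.

### 3.2 Estimating FDP

It remains to estimate $y$ from $Z$. For a parameter $\gamma\in[1,L]$, set
$$
\tau=\gamma L^2,\qquad M=6\gamma\sqrt L,\qquad \kappa=\sqrt{\gamma^2-1},\qquad \Omega=\tau(D\Sigma D)^{-1},
$$
so that $H=(I+\Omega)^{-1}$. Let $\ell$ be the Huber loss with derivative $\psi(b)=\max(-M,\min(b,M))$. Simulate $X^\circ\sim N(0,\Sigma)$ independently of everything else, and compute
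$$
\widehat v=\arg\min_{v\in\mathbb R^p}\Big\{\tfrac12v^T\Omega v+\sum_{i=1}^p\ell\big(a_i(Z_i+\kappa X_i^\circ)-v_i\big)\Big\},\qquad \widehat y=\widehat v-\kappa HDX^\circ. \tag{5}
$$
Our estimators are
$$
\widehat V(t)=Q_t(\widehat y),\qquad \widehat{\mathrm{FDP}}(t)=\frac{\min\{\widehat V(t),R(t)\}}{R(t)\vee1}.
$$

The computation consists of two convex minimizations and does not use $\varepsilon$. The basic choice is $\gamma=1$, for which $\kappa=0$ and no simulation is involved. The choice $\gamma=L$ makes the error $\widehat y-y$ nearly independent of $X$ under (C2). This improves the bound when $s\gg\sqrt p$.

### 3.3 Theoretical Justification

**Theorem 1.** *Suppose that (C1) holds with $\varepsilon\le1/(\gamma L)$. For every positive definite correlation matrix $\Sigma$, with probability at least $1-p^{-2}$,*
$$
\sup_{0<t\le1}\Big|\sqrt{\widehat V(t)}-\sqrt{V(t)}\Big|\le\Lambda:=C\big(\gamma^{1/2}L^{3/2}+\gamma\varepsilon\sqrt{pL}\big).
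$$
*On the same event, $|\widehat{\mathrm{FDP}}(t)-\mathrm{FDP}(t)|\le2\Lambda/\sqrt{R(t)}$ for every $t$ with $R(t)>0$.*

Taking $\gamma=1$ gives (1). The bound involves the observed $R(t)$ and permits thresholds chosen from the data. The estimator is consistent whenever $R(t)\gg L^3+Ls^2/p$. In particular, when $s\le\sqrt p$, a polylogarithmic number of discoveries is enough.

For denser normal signals, a sharper bound is available at a fixed threshold.

**Theorem 2.** *Suppose that (C1) and (C2) hold with $\varepsilon\le L^{-2}$, and take $\gamma=L$. For every positive definite correlation matrix $\Sigma$ and every $t\in[1/p,1]$,*
$$
E|\widehat V(t)-V(t)|\le C\big\{L^2\sqrt{pt}+L^4\varepsilon p\,(t+\varepsilon)\big\}.
$$

The natural threshold is $t=\varepsilon$, where the expected numbers of false discoveries and of signals are comparable. For $s\ge1$, Theorem 2 gives
$$
s^{-1}E|\widehat V(\varepsilon)-V(\varepsilon)|\le C\big(L^2s^{-1/2}+L^4s/p\big). \tag{6}
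$$
This is also the rate for the FDP whenever $R(\varepsilon)$ is of order $s$.

**Remark 1.** If $\Sigma$ is singular, apply the method to $(Z+\delta\xi)/\sqrt{1+\delta^2}$, with independent $\xi\sim N(0,I)$. Both theorems hold for these statistics, with constants free of $\delta$. At a fixed threshold, the perturbation changes the decision on a true null with probability at most $C\delta$. Hence, for small enough $\delta$, Theorem 2 holds for the original $V(t)$. So does the first bound of Theorem 1 over any prespecified finite set of thresholds, with probability at least $1-2p^{-2}$.

### 3.4 Relation with Other Methods

The form of (4), and the plan of inserting robustly estimated factors into it, are due to Han, Gu & Fan (2010). Fan, Tang & Shi (2012) estimated the principal factors with a soft penalty on the means, which amounts to a Huber loss. Fan & Han (2017) allow an estimated covariance and a vanishing fraction of rejections, with bounds that depend on the spectrum of $\Sigma$ and the size of $\mu$. Fan, Ke, Sun & Zhou (2019) work within a factor model.

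The role of the residual correlations was made explicit by Azriel & Schwartzman (2015) and Chen & Doerge (2020). Efron (2007), Sun & Stephens (2018) and Sun (2026) estimate the realized null distribution from the histogram, without using $\Sigma$. Theorem 4 below applies to all methods of that kind. We know of no earlier estimator shown to attain the rate for independent tests uniformly in $\Sigma$.

Several of our tools are borrowed. The scaling (2) is a ridge version of the radial isotropic position of Barthe (1998) and Forster (2002). Conditioning on a noisy copy to weaken correlations is the idea behind stochastic localization; see Eldan (2020) and El Alaoui & Montanari (2022). The concentration of counts comes from an inequality of Chen, Dafnis & Paouris (2015). Lemma 3 uses the symmetrization method for random submatrices, as in Rudelson & Vershynin (2007). Adding simulated noise to decouple two uses of the data is familiar from Tian & Taylor (2018).

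## 4 Approximate Control of FDP

Since Theorem 1 holds for all thresholds at once, the estimate can be used to select one. Given $\alpha\in(0,1)$, let $\widehat t$ be the largest observed $P$-value $t$ with $\widehat V(t)\le\alpha R(t)$. Reject nothing if there is no such value.

**Corollary 1.** *On the event of Theorem 1, either nothing is rejected or*
$$
\sqrt{\mathrm{FDP}(\widehat t)}\le\sqrt\alpha+\Lambda\big/\sqrt{R(\widehat t)}.
$$
*Moreover, the rule makes at least $R(t)$ discoveries for every $t$ with $\sqrt{\mathrm{FDP}(t)}\le\sqrt\alpha-\Lambda/\sqrt{R(t)}$.*

Thus, once the number of discoveries is large compared with $\Lambda^2$, the rule performs like an oracle that observes the whole FDP curve, up to a vanishing change in $\alpha$. If $\widehat V(t)$ is replaced by $(\widehat V(t)^{1/2}+\Lambda)^2$, the resulting rule has $P(\mathrm{FDP}>\alpha)\le p^{-2}$.

## 5 Lower Bounds

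In this section $\widetilde V$ is an arbitrary nonnegative estimator. It may be randomized and may use $\varepsilon$. We first show that (1) and (6) are optimal up to powers of $L$, even for independent tests.

**Theorem 3.** *Let $\Sigma=I$ and $L/p\le\varepsilon\le1/L$. For every $\widetilde V$ there is a two-group model in which*
$$
s^{-1}E|\widetilde V(\varepsilon)-V(\varepsilon)|\ge c\,(L^{-1/4}s^{-1/2}+s/p).
$$
*There is also one in which $\sup_t|\widetilde V(t)^{1/2}-V(t)^{1/2}|\ge c(L^{-1/4}+\varepsilon\sqrt p)$ with probability at least $1/4$.*

The upper bounds use both the randomness of the positions and the knowledge of $\Sigma$. Neither can be dropped.

**Theorem 4.** *Let $\varepsilon=p^{-\beta}$ with $\beta\in(0,1)$ fixed, and call $s^{-1}E|\widetilde V(\varepsilon)-V(\varepsilon)|$ the risk. The following hold for all sufficiently large $p$.*

*(a) There is a correlation matrix $\Sigma$ for which every estimator has risk at least $cL^{-1/2}$ at some deterministic $\mu$ with at most $s$ nonzero entries.*

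*(b) If $4/15<\beta<2/3$, every estimator that does not use $\Sigma$ has risk at least $p^{-(4-3\beta)/12-o(1)}$ for some $\Sigma\succeq I/L$ and some two-group model.*

*(c) Every estimator that does not use $\Sigma$ has risk at least $1/6$ for some $\Sigma$ and some model satisfying (C1).*

Throughout its range, the bound in (b) exceeds (6) by a power of $p$. For example, with $\sqrt p$ normal signals, the optimal risk is $p^{-1/4+o(1)}$ when $\Sigma$ is known and at least $p^{-5/24-o(1)}$ when it is not.

## 6 Discussion

For randomly located signals, a known covariance matrix changes the minimax rate for the realized FDP by at most a power of $\log p$. Equal leverage serves two purposes in the argument. It bounds the residual correlation matrix, so that $N(t)$ is predictable from the factors. It also limits the influence of each statistic, so that the factors can be estimated in the presence of signals.

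The results concern rates. We have not optimized the constants or the logarithmic factors, and we make no claim about performance at moderate $p$. The term $\varepsilon\sqrt p$ in Theorem 3 is obtained at large thresholds, and we do not know whether Theorem 2 holds without (C2). The exponent in Theorem 4(b) is not claimed to be sharp.

Finally, (C1) excludes signals that cluster along the correlation, as marginal effects do under linkage disequilibrium. By Theorem 4(a), any extension to that setting with polynomial rates must restrict the clustering.

## 7 Appendix

We begin with four lemmas. We also use the elementary fact that, for $a,n,b\ge0$,
$$
|a-n|\le b\sqrt n+b^2\quad\Longrightarrow\quad|\sqrt a-\sqrt n|\le2b. \tag{7}
$$
To check it, bound $|\sqrt a-\sqrt n|$ by $|a-n|/\sqrt n$ when $\sqrt n>b$, and by $|a-n|^{1/2}$ otherwise.

**Lemma 1.** *Let $q(b)=P(|b+\sigma G|\ge a)$ with $a\ge0$ and $\sigma\ge1$, and put $\bar q=q+p^{-4}$. Then $|q'|\le\sqrt q$. Moreover, if $|h|\le K/\sqrt L$, then*
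$$
|q'(b+h)|\le C_K\sqrt L\,\bar q(b),\qquad |q''(b+h)|\le C_K\min\{1,L\bar q(b)\},
$$
*where $C_K$ depends only on $K$.*

**Proof:** Let $J$ be the indicator of $|b+\sigma G|\ge a$. Then
$$
q(b+h)=E\big[Je^{hG/\sigma-h^2/(2\sigma^2)}\big],\qquad q'(b)=\frac{E[JG]}{\sigma},\qquad q''(b)=\frac{E[J(G^2-1)]}{\sigma^2}.
$$
The Cauchy–Schwarz inequality gives $|q'|\le\sqrt q$ and $|q''|\le2$. Now split each expectation at $|G|=4\sqrt L$. The outer region has probability at most $2p^{-8}$, so by Cauchy–Schwarz it contributes at most $C_Kp^{-4}$. Hence $q(b+h)\le C_K\bar q(b)$, $|q'|\le C\sqrt L\,\bar q$ and $|q''|\le CL\bar q$. Apply the last two bounds at $b+h$, and then use the first. ∎

The next lemma rests on the following case of Theorem 1 of Chen, Dafnis & Paouris (2015). If $U$ is a normal vector with covariance $\Gamma\preceq\lambda\,\mathrm{diag}(\Gamma)$, then for all nonnegative measurable $f_i$,
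$$
E\prod_if_i(U_i)\le\prod_i\{Ef_i(U_i)^\lambda\}^{1/\lambda}. \tag{8}
$$
A nonzero mean can be absorbed into the $f_i$.

**Lemma 2.** *Let $U$ be a normal vector in $\mathbb R^p$ with any mean and with covariance $\Gamma$, where $\Gamma_{ii}\ge1$ and $\Gamma\preceq\lambda I$. Put $N_U(t)=\#\{i:|U_i|\ge a_i|z_{t/2}|\}$. With probability at least $1-2p^{-3}$,*
$$
\sup_{0<t\le1}\big|\sqrt{N_U(t)}-\sqrt{EN_U(t)}\big|\le2\sqrt{\lambda L}+1.
$$

**Proof:** Fix $t$ and write $n=EN_U(t)$. By (8), for every real $h$,
$$
E\exp\{hN_U(t)/\lambda\}\le\exp\{n(e^h-1)/\lambda\}.
$$
Chernoff's method bounds the upper tail at $x\ge n$, and the lower tail at $0\le x\le n$, by
$$
\exp\big[-\{x\log(x/n)-x+n\}/\lambda\big]\le\exp\{-(\sqrt x-\sqrt n)^2/\lambda\}.
$$
Thus $|\sqrt{N_U(t)}-\sqrt n|\le2\sqrt{\lambda L}$ outside an event of probability $2p^{-4}$. Apply this at the thresholds where $EN_U(t)=1,2,\dots,p$. Both functions are nondecreasing in $t$, and $\sqrt j-\sqrt{j-1}\le1$, so the bound extends to all $t$. ∎

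The third lemma says that, in any seminorm, arbitrary values on a random support are no worse than a uniformly small shift plus random signs. Let $\zeta_i=\omega_i\theta_i$, where the $\omega_i$ are independent symmetric signs. For a random variable $T$, write $[T]=(E|T|^{4L})^{1/(4L)}$.

**Lemma 3.** *For a fixed seminorm $\|\cdot\|_*$ on $\mathbb R^p$, let*
$$
F=\max_{\Delta:\,|\Delta_i|\le\theta_i\ \forall i}\ \ \min_{\|m\|_\infty\le\varepsilon}\|\Delta-m\|_* .
$$
*Then $F\le4e\,[\|\zeta\|_*]$ with probability at least $1-p^{-4}$.*

**Proof:** Write $\|v\|_*=\max_{g\in\mathcal K}g^Tv$, where $\mathcal K$ is compact, convex and symmetric. By the minimax theorem,
$$
\min_{\|m\|_\infty\le\varepsilon}\|\Delta-m\|_*=\max_{g\in\mathcal K}\{g^T\Delta-\varepsilon\|g\|_1\}.
$$
Maximizing over $\Delta$ gives $F=\max_{g\in\mathcal K}\sum_i(\theta_i-\varepsilon)|g_i|$. Therefore
$$
[F]\le2\Big[\max_{g\in\mathcal K}\Big|\sum_i\omega_i|\theta_ig_i|\Big|\Big]\le4\Big[\max_{g\in\mathcal K}\Big|\sum_i\omega_i\theta_ig_i\Big|\Big]=4[\|\zeta\|_*].
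$$
The first step is symmetrization. The second is the contraction principle for the map $x\mapsto|x|$, applied given $\theta$ (Ledoux & Talagrand 1991, Lemma 6.3 and Theorem 4.12). Markov's inequality completes the proof. ∎

To apply Lemma 3 we use three standard moment bounds. For a fixed vector $g$ and a fixed matrix $B$ of operator norm at most one,
$$
[g^T\zeta]\le C\sqrt L\,\|g\|_2,\qquad [g^T\zeta]\le C\big(\sqrt{\varepsilon L}\,\|g\|_2+L\|g\|_\infty\big),\qquad [\|B\zeta\|_2]\le\sqrt\varepsilon\,\|B\|_F+C\sqrt L. \tag{9}
$$
The first two follow from the inequalities of Hoeffding and Bernstein. For the third, note that $E\|B\zeta\|_2^2=\varepsilon\|B\|_F^2$. A convex 1-Lipschitz function of independent variables in $[-1,1]$ exceeds its mean by $x$ with probability at most $e^{-x^2/8}$ (Boucheron, Lugosi & Massart 2013, Theorem 6.10).

Taking a maximum over at most $3p$ variables increases $[\,\cdot\,]$ by a factor of at most $(3p)^{1/(4L)}\le e$. In both Theorems 1 and 2 we have $\varepsilon\le L/\tau$. Hence (3) and the second bound in (9) give
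$$
[\|H\zeta\|_\infty]\le CL/\tau. \tag{10}
$$

The last lemma is deterministic. Put $\widetilde x=D(X+\kappa X^\circ)$ and $r=(I-H)\widetilde x$. Since $D\Sigma D=\tau H(I-H)^{-1}$, the covariance of $r$ is $\gamma^2\tau H(I-H)$. Thus $\mathrm{Var}(r_i)\le\gamma^2$, and
$$
P(\|r\|_\infty>M/2)\le2p^{-3}. \tag{11}
$$

**Lemma 4.** *The error $\widehat y-y$ is a function of $(\widetilde x,\mu)$. Suppose that $\|r\|_\infty\le M/2$ and $\varepsilon\le1/16$. Then there is a vector $\Delta$, also a function of $(\widetilde x,\mu)$, with $|\Delta_i|\le\theta_i$ and the following property. If $\|m\|_\infty\le\varepsilon$, and $w=2MH(\Delta-m)$ satisfies $\|w\|_\infty\le M/4$, then*
$$
\widehat y=y+w+u,\qquad\text{where}\quad\sum_i\min(u_i^2,1)\le16M^2\varepsilon^2p.
$$

**Proof:** Let $d=\widehat y-y=\widehat v-H\widetilde x$, which depends only on $(\widetilde x,\mu)$. The first order condition for (5) is $\Omega\widehat v=\psi(\widetilde x+D\mu-\widehat v)$, with $\psi$ applied coordinatewise. Because $\Omega H=I-H$, it reads
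$$
r+\Omega d=\psi(r+D\mu-d).
$$
Define
$$
\chi(v)=r-\psi(r-v),\qquad 2M\Delta=\psi(r+D\mu-d)-\psi(r-d).
$$
Then $|\Delta_i|\le\theta_i$ and $\Omega d+\chi(d)=2M\Delta$.

Each coordinate function $\chi_i$ is nondecreasing and equals the identity on $[-M/2,M/2]$. Consequently $\Omega w+\chi(w)=(\Omega+I)w=2M(\Delta-m)$. Subtracting, with $u=d-w$, we get
$$
\Omega u+\chi(w+u)-\chi(w)=2Mm.
$$
Take the inner product with $u$ and use $u^T\Omega u\ge0$. Since $\|w\|_\infty\le M/4$, this gives
$$
\sum_i|u_i|\min(|u_i|,M/4)\le\sum_i2M\varepsilon|u_i|.
$$
If $|u_i|\ge4M\varepsilon$, the $i$th term on the right is at most half of the $i$th term on the left, because $4M\varepsilon\le M/4$. Otherwise it is at most $8M^2\varepsilon^2$. Hence the left side is at most $16M^2\varepsilon^2p$. The result follows since $M/4\ge1$. ∎

**Proof of Proposition 1:** Let $\mathcal E=\mathrm{diag}(e^{v_1},\dots,e^{v_p})$. Expansion in principal minors gives
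$$
\det(I+\Sigma\mathcal E)=\sum_{T\subseteq\{1,\dots,p\}}\det(\Sigma_{TT})\exp\Big(\sum_{i\in T}v_i\Big).
$$
All coefficients are positive, so $f$ is strictly convex. If $\lambda>0$ is the least eigenvalue of $\Sigma$, then $\det\Sigma_{TT}\ge\lambda^{|T|}$. Therefore
$$
f(v)\ge\sum_i\{\log(1+\lambda e^{v_i})-v_i/\tau\},
$$
which tends to infinity with $\|v\|_2$ because $0<1/\tau<1$. Hence $f$ has exactly one critical point.

Finally,
$$
\frac{\partial f}{\partial v_i}=\{\mathcal E^{1/2}(\Sigma^{-1}+\mathcal E)^{-1}\mathcal E^{1/2}\}_{ii}-\frac1\tau .
$$
The matrix in braces is $H$ when $D^2=\tau\mathcal E$, so the critical point equation is (2). ∎

**Proof of Proposition 2:** Put $x=DX$. With independent $\xi\sim N(0,I)$ and $\xi'\sim N(0,\tau H)$, define
$$
Y=x+\sqrt\tau\,\xi,\qquad x'=HY+\xi'.
$$
Given $Y$, both $x$ and $x'$ have the law $N(HY,\tau H)$. This covariance has unit diagonal and norm at most $\tau$. By Lemma 2, both $N(t)^{1/2}=N_x(t)^{1/2}$ and $N_{x'}(t)^{1/2}$ are uniformly within $C\sqrt{\tau L}$ of $E\{N(t)\mid Y\}^{1/2}$.

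Given $x$, the law of $x'$ is $N(y,\tau H+\tau H^2)$. This covariance has diagonal entries $\sigma_i^2\ge1$ and norm at most $2\tau$, and $E\{N_{x'}(t)\mid x\}=Q_t(y)$. A third application of Lemma 2 and the triangle inequality give the uniform bound. Since $x'$ has the same law as $x$, we also have $EQ_t(y)=pt$. ∎

**Proof of Theorem 1:** Condition on $X$. This does not change the law of $\theta$. For $j=1,\dots,p$, choose $t_j$ with $Q_{t_j}(y)=j$. Let $g_j$ be the vector with entries $q'_{it_j}(y_i)$, and let $B_j$ be the diagonal matrix with entries $\min\{1,L\bar q_{it_j}(y_i)\}^{1/2}$. By Lemma 1 and (3),
$$
\|g_j\|_2^2\le j,\qquad \|B_jH\|_F^2\le2Lj/\tau .
$$
Define the seminorm
$$
\|v\|_*=\max\Big\{\frac\tau L\|Hv\|_\infty,\ \max_j\frac{|g_j^THv|}{\sqrt{jL}},\ \max_j\frac{\|B_jHv\|_2}{\sqrt{\varepsilon jL/\tau+L}}\Big\}.
$$
By (9) and (10), $[\|\zeta\|_*]\le C$. Lemma 3 and (11) show that, outside an event of unconditional probability $3p^{-3}$, we have $F\le C$ and $\|r\|_\infty\le M/2$.

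On this event, take $\Delta$ from Lemma 4, and choose $m$ with $\|m\|_\infty\le\varepsilon$ and $\|\Delta-m\|_*\le C$. Then $w=2MH(\Delta-m)$ satisfies, for all $j$,
$$
\|w\|_\infty\le C/\sqrt L,\qquad |g_j^Tw|\le C\gamma L\sqrt j,\qquad \|B_jw\|_2^2\le C(\gamma\varepsilon j+\gamma^2L^2).
$$
In particular $\|w\|_\infty\le M/4$, so $\widehat y=y+w+u$ as in Lemma 4.

We first bound the effect of $w$. Taylor's theorem and Lemma 1 give
$$
|Q_{t_j}(y+w)-j|\le|g_j^Tw|+C\|B_jw\|_2^2\le C\big(\gamma L\sqrt j+\gamma\varepsilon j+\gamma^2L^2\big).
$$
Since $j\le\sqrt{pj}$, (7) yields
$$
\big|Q_{t_j}(y+w)^{1/2}-\sqrt j\big|\le C(\gamma L+\gamma\varepsilon\sqrt p).
$$

Next we bound the effect of $u$. By Lemma 1, each $\sqrt{q_{it}}$ is 1-Lipschitz, and it takes values in $[0,1]$. The triangle inequality in $\mathbb R^p$ therefore gives
$$
\big|Q_{t_j}(\widehat y)^{1/2}-Q_{t_j}(y+w)^{1/2}\big|\le\Big\{\sum_i\min(u_i^2,1)\Big\}^{1/2}\le24\gamma\varepsilon\sqrt{pL}.
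$$
Both $Q_t(\widehat y)$ and $Q_t(y)$ are nondecreasing in $t$. Interpolating between the $t_j$ as in Lemma 2, we obtain
$$
\sup_t\big|\widehat V(t)^{1/2}-Q_t(y)^{1/2}\big|\le C\big(\gamma L+\gamma\varepsilon\sqrt{pL}\big). \tag{12}
$$

It remains to compare $V$ with $N$. Put $N_S(t)=\sum_i\theta_iI(|X_i|\ge|z_{t/2}|)$, so that $0\le N(t)-V(t)\le N_S(t)$. Given $X$, the variable $N_S(t)$ is binomial with parameters $N(t)$ and $\varepsilon$. By the exponential Markov inequality, it exceeds $2\varepsilon N(t)+4L$ with probability at most $p^{-4}$. As $t$ varies, the set of indices counted by $N(t)$ takes at most $p$ nonempty values. Hence, by (7),
$$
\sup_t\big|\sqrt{V(t)}-\sqrt{N(t)}\big|\le C(\varepsilon\sqrt p+\sqrt L) \tag{13}
$$
outside an event of probability $p^{-3}$.

Combine (12), (13) and Proposition 2, noting that $\gamma L\le\sqrt{\tau L}=\gamma^{1/2}L^{3/2}$. The total failure probability is at most $10p^{-3}\le p^{-2}$. This proves the first assertion.

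Since $V(t)\le R(t)$, truncating $\widehat V(t)$ at $R(t)$ cannot increase the error. Thus $|\widehat{\mathrm{FDP}}(t)^{1/2}-\mathrm{FDP}(t)^{1/2}|\le\Lambda/\sqrt{R(t)}$. Both square roots are at most one, and the second assertion follows. ∎

**Proof of Theorem 2:** Here $\tau=L^3$ and $M=6L^{3/2}$. We drop the index $t$, and write $E_1$ for expectation over $X$ given $\widetilde x$. By (C2), conditioning also on $(S,\mu)$ does not change this conditional law.

The proof of Proposition 2 shows that $(y_i+\sigma_iG)/a_i$ is standard normal. Given $\widetilde x$, it is normal with variance at most one and mean $c_i=(H\widetilde x)_i/(\gamma^2a_i)$. Moreover $\mathrm{Var}(c_i)\le\gamma^{-2}=L^{-2}$. Hence the event
$$
\mathcal A=\{\|r\|_\infty\le M/2,\ \max_i|c_i|\le3/\sqrt L\},
$$
which depends only on $\widetilde x$, has probability at least $1-4p^{-3}$.

Since $t\ge1/p$, we have $|z_{t/2}|\le\sqrt{2L}$. The normal hazard rate at $x$ is at most $1+|x|$. It follows that, on $\mathcal A$,
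$$
E_1\bar q_i(y_i)\le P\big(|G|\ge|z_{t/2}|-3/\sqrt L\big)+p^{-4}\le Ct. \tag{14}
$$

Fix $\widetilde x$ in $\mathcal A$. Let $g$ have entries $q_i'(y_i)$, and define the seminorm
$$
\|v\|_*=\max\Big\{\frac\tau L\|Hv\|_\infty,\ \frac{E_1|g^THv|}{\sqrt{ptL}}\Big\},
$$
which depends only on $\widetilde x$. By Lemma 1 and (14), $E_1\|g\|_2\le C\sqrt{pt}$. Minkowski's integral inequality, (9) and (10) then give $[\|\zeta\|_*]\le C$. Since $\theta$ is independent of $\widetilde x$, Lemma 3 gives $F\le C$ with conditional probability at least $1-p^{-4}$.

Fix also $(S,\mu)$ with $F\le C$, and choose $m$, $w$ and $u$ as in the proof of Theorem 1. These vectors are constants under $E_1$. They satisfy
$$
\|w\|_\infty\le C/\sqrt L,\qquad E_1|g^Tw|\le CL^2\sqrt{pt},\qquad \|w\|_2^2\le8M^2(|S|+\varepsilon^2p).
$$
Taylor's theorem, Lemma 1 and (14) give
$$
E_1|Q(y+w)-Q(y)|\le CL^2\sqrt{pt}+CL^4t\,(|S|+\varepsilon^2p). \tag{15}
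$$

For the remaining part of the error, we have
$$
|q_i(\widehat y_i)-q_i(y_i+w_i)|\le C\sqrt L\,\bar q_i(y_i)\min(|u_i|,1)+L\min(u_i^2,1).
$$
This follows from Lemma 1 if $|u_i|\le L^{-1/2}$. Otherwise the last term is at least one. By Lemma 4 and Cauchy–Schwarz, $\sum_i\min(|u_i|,1)\le4M\varepsilon p$. Using (14) and Lemma 4 again, we obtain
$$
E_1|Q(\widehat y)-Q(y+w)|\le CL^2\varepsilon pt+CL^4\varepsilon^2p. \tag{16}
$$

Now average (15) and (16) over $(\widetilde x,S,\mu)$. Since $0\le Q\le p$, the exceptional events contribute at most $Cp^{-2}$. Proposition 2 gives
$$
E|Q(y)-N(t)|\le CL^2\,E\big\{\sqrt{Q(y)}+\sqrt{N(t)}\big\}+Cp^{-2}\le CL^2\sqrt{pt}.
$$
Finally, $E|N(t)-V(t)|\le EN_S(t)=\varepsilon pt$. Adding these bounds completes the proof. ∎

**Proof of Corollary 1:** The first claim follows from $V(\widehat t)^{1/2}\le\widehat V(\widehat t)^{1/2}+\Lambda$. A threshold $t$ as in the second claim satisfies $\widehat V(t)\le\alpha R(t)$. Moving $t$ down to the largest observed $P$-value not exceeding it preserves $R(t)$ and does not increase $\widehat V(t)$. That $P$-value is therefore at most $\widehat t$. ∎

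**Proof of Theorem 3:** Put $z=|z_{\varepsilon/2}|\le\sqrt{2L}$, so that $\phi(z)\asymp\varepsilon z$. It suffices to obtain the two terms of each bound separately.

First take $\mu_i=z\theta_i$. Given $Z$, the $\theta_i$ are independent. When $Z_i\in[z,z+1/z]$, the posterior odds of $\theta_i=1$ are
$$
\frac{\varepsilon\,\phi(Z_i-z)}{(1-\varepsilon)\,\phi(Z_i)}\asymp\frac1z .
$$
With probability tending to one, there are at least $cs$ such indices. Given $Z$, the count $V(\varepsilon)$ is then a sum of independent indicators with variance at least $cs/z\to\infty$. By the Berry–Esseen theorem,
$$
|\widetilde V(\varepsilon)-V(\varepsilon)|\ge c\sqrt s\,L^{-1/4}
$$
with conditional probability at least $1/2$. Also $V(\varepsilon)\le2s$ with probability tending to one. This gives the first term of both bounds.

Next compare $\mu=0$ with $\mu_i=\delta\theta_i$. As $\delta\downarrow0$ with $p$ fixed, the law of $(Z,\theta)$ in the second model converges in total variation to that of $(X,\theta)$. In the limit, one estimator based on $X$ must approximate both $N(t)$ and $N(t)-N_S(t)$. At $t=\varepsilon$, the difference of these targets has mean $\varepsilon s$. At $t=1$, their square roots differ by at least $|S|/(2\sqrt p)$, which exceeds $\varepsilon\sqrt p/4$ with probability tending to one. The triangle inequality gives the second term of both bounds. ∎

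**Proof of Theorem 4:** Again put $z=|z_{\varepsilon/2}|$, so that $z^2\sim2\beta L$. All counts are taken at $t=\varepsilon$.

*(a)* Take $n=\lfloor p/b\rfloor$ independent, perfectly correlated blocks of size $b=\lfloor s\rfloor$, and let any remaining coordinates be independent. Note that $n\varepsilon\to1$. Let $\mu=0$ under $\mathbb P_0$. Under $\mathbb P_j$, let $\mu$ equal $z$ on block $j$ and zero elsewhere. Write $U_1,\dots,U_n$ for the observed values on the blocks.

The events
$$
\mathcal A_j=\{U_j\in[z,z+1/z],\ |U_l|<z\text{ for all }l\ne j\}
$$
are disjoint, and $\mathbb P_j(\mathcal A_j)\ge c/z$. On $\mathcal A_j$,
$$
d\mathbb P_j/d\mathbb P_0\le e^{1+z^2/2}\le C/(\varepsilon z)\le n .
$$
We have $V=R$ under $\mathbb P_0$, and $V=R-b$ under $\mathbb P_j$ on $\mathcal A_j$. Therefore
$$
\mathbb E_0|\widetilde V-V|+\frac1n\sum_j\mathbb E_j|\widetilde V-V|\ge\frac1n\sum_j\mathbb E_j\Big\{\big(|\widetilde V-R|+|\widetilde V-R+b|\big)I(\mathcal A_j)\Big\}\ge\frac{cb}z,
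$$
which proves (a).

*(b)* Fix $0<\iota<(2-3\beta)/12$, and set
$$
b=p^{(2-3\beta)/6},\qquad n=\lceil p/b\rceil,\qquad \delta=\varepsilon b^{-1}p^{-\iota},\qquad \rho=1-1/L.
$$
All variables introduced next are independent. Let $J_1,\dots,J_p$ be uniform on $\{1,\dots,n\}$, let $U_1,\dots,U_n$ be $N(0,\rho)$, and let $\xi_1,\dots,\xi_p$ be $N(0,1/L)$. Put $X_i=U_{J_i}+\xi_i$. Given $J$, the vector $X$ is normal with a correlation matrix $\Sigma_J\succeq I/L$.

Let $\nu_i$ be standard Cauchy with probability $\varepsilon/2$, and zero otherwise. Let $\eta_i$ and $\eta'_j$ be Bernoulli$(\delta)$. Consider three laws for $Z=X+\mu$, each averaged over $J$:
$$
\mathbb P_0:\ \mu_i=\nu_i,\qquad \mathbb P_1:\ \mu_i=\nu_i+z\eta_i/2,\qquad \mathbb P_2:\ \mu_i=\nu_i+z\eta'_{J_i}/2.
$$
The first two come from two-group models. We show that both are close to $\mathbb P_2$ in total variation.

The law $\mathbb P_2$ arises from $\mathbb P_0$ on replacing each $U_j$ by $U_j+z\eta_j'/2$. Hence
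$$
\chi^2(\mathbb P_2\,\|\,\mathbb P_0)\le\{1+\delta^2e^{z^2/(4\rho)}\}^n-1\to0,
$$
because $n\delta^2e^{z^2/(4\rho)}=p^{-2\iota+o(1)}$.

Let $k$ be the density of $\xi_i+\nu_i$. It satisfies $c\varepsilon\le(1+x^2)k(x)\le C\sqrt L$. Under $\mathbb P_2$, given $(U,\eta')$, the $Z_i$ are i.i.d. with density
$$
f_2(x)=n^{-1}\sum_jk(x-U_j-z\eta_j'/2).
$$
Under $\mathbb P_1$, given $U$, they are i.i.d. with density $f_1=E(f_2\mid U)$.

With probability tending to one, $\max_j|U_j|\le2\sqrt L$. A shift of $x$ by at most $3\sqrt L$ changes $1+x^2$ by a factor of at most $CL$. On that event, therefore,
$$
f_1(x)\ge\frac{c\varepsilon}{L(1+x^2)},\qquad \mathrm{Var}\{f_2(x)\mid U\}\le\frac{C\delta L^3}{n(1+x^2)^2}.
$$
The Kullback–Leibler divergence between the two product laws is at most $p\int(f_2-f_1)^2/f_1$. Its mean given $U$ is thus at most $CL^4p\delta/(n\varepsilon)\le CL^4p^{-\iota}$. By Pinsker's inequality and convexity, $\|\mathbb P_1-\mathbb P_2\|_{TV}\to0$. It follows that $\|\mathbb P_0-\mathbb P_1\|_{TV}\to0$.

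Now consider the number $T=R-V$ of true discoveries. In either two-group model, $T$ is binomial given $U$. Its success probability is an average of $n$ independent variables in $[0,\varepsilon]$. Hence
$$
\mathrm{Var}(T)\le s+s^2/n\le s(1+b\varepsilon)\le2s,
$$
where $b\varepsilon\le1$ because $\beta>4/15$. The two means of $T$ differ by at least
$$
d=p\delta\{(1-\varepsilon/2)\Phi(-z/2)-\varepsilon/2\}=s\,p^{-(4-3\beta)/12-\iota+o(1)},
$$
and $d/\sqrt s\to\infty$ by the choice of $\iota$.

Since $\mathbb P_0$ and $\mathbb P_1$ are asymptotically indistinguishable, Chebyshev's inequality shows that $R-\widetilde V$ misses $T$ by at least $d/4$, with probability at least $1/2-o(1)$, in one of the two models. The risk averaged over $J$ is then at least $cd/s$, and so is the risk for some fixed $J$. As $\iota$ is arbitrarily small, (b) follows.

*(c)* Let $n=\lceil1/\varepsilon\rceil$, and let $U_1,\dots,U_n$ be independent standard normal variables. In the first model all hypotheses are null, and $Z_i=U_{J_i}$ with the $J_i$ independent and uniform on $\{1,\dots,n\}$.

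In the second model, $X_i=U_{J_i}$ with the $J_i$ independent and uniform on $\{1,\dots,n-1\}$. Each hypothesis is non-null independently with probability $1/n$. All non-null statistics equal one independent variable $U^*$, distributed as $G$ given $|G|\ge z$. Given $J$, both models satisfy (C1).

In each model, consider the event that exactly one of the $n$ underlying values is at least $z$ in absolute value. Its probability tends to $1/e$. Given this event, $Z$ has the same law in both models after averaging over $J$, and $R$ has mean $p/n\sim s$. But $V=R$ in the first model and $V=0$ in the second. The two averaged risks therefore sum to at least $1/e-o(1)>1/3$, which proves (c). ∎
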